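# How Many Sets of Source Weights Can Be Learned? Limits of Transfer with Latent Groups of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

TRACE (Chen et al., 2026) borrows from $K$ source studies through one simplex weight vector common to all variables. We determine how far this restriction can be relaxed when the variables form unobserved groups, each with its own weights. We study average risk under the TRACE prior with random group labels and independent uniform weights. The setting has fixed $K\ge3$, a known support of size $s$, an orthogonal design, and independent source summaries with bounded support and density.

Let $\delta\to0$ be the noise level of a coefficient estimate about its source center, with $s\gg\log(1/\delta)$. A group of $r\ge K$ variables is governed by the index $(s/r)\delta^{(r-K+1)/(r-1)}$. To first order, and for any list of group sizes, groups with a large index give no improvement over target-only estimation. Groups with a small index give as much as if their labels were known. For $G$ equal groups covering a positive fraction of the variables, the critical effective sample size $\delta^{-2}$ is of order $G^{2(r-1)/(r-K+1)}$, with no logarithmic factor. For fixed $r$ and positive fractions of compatible and incompatible variables, exact recovery of the transfer set has its threshold at $\delta^{-2}=s^{\max\{4,\,2r/(r-K+1)\}+o(1)}$.

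## 1 Introduction

A combination of source studies that describes some target effects well may describe others poorly. In a cross-tissue analysis, for example, genes in different pathways may resemble different mixtures of tissues. When each source reports only fitted coefficients, these mixtures must be found by comparing the source coefficients with the target data.

Chen et al. (2026) proposed TRACE for the case of a single mixture. Each of the $s$ active coefficients is either centered at a common convex combination of $K$ source estimates or left unguided. Under conditions that include $s^2\log p=o(n)$, where $p$ is the number of predictors and $n$ the sample size, they prove consistency of the weights and of the transfer decisions. They identify the common weight vector as a limitation and suggest group-specific weights as an extension.

If the groups are known, this extension costs $K-1$ degrees of freedom per group. If they are latent, any $K-1$ coefficients can be fitted exactly by an affine combination of the sources, and larger sets can be fitted approximately by chance. True groups must be distinguished from these chance matches.

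We find where this becomes impossible, in the model of Section 3 with fixed $K\ge3$. Theorem 1 is a lower bound for every procedure. Theorem 2 attains it. Together they locate the boundary up to a constant factor in the effective sample size, for arbitrary group sizes, and give the limiting estimation and decision risks on both sides. Theorem 3 gives the larger exponent needed for exact recovery when all groups have the same fixed size.

The obstruction occurs within the sample-size range of TRACE. Take three sources and effective sample size $s^{2.2}$. Known groups of 11 variables would provide $9/11$ of the gain available from known weights. If the same groups are latent, no procedure obtains a nonvanishing fraction of that gain. Latent groups of 13 variables are as useful as known ones.

Section 2 reviews related work. Section 3 gives the model and the algorithm, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material below.

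## 2 Related Methods and Problems

### 2.1 Source weighting and information transfer

TRADER (Lai et al., 2024) and TRACE use one weighted combination of source estimates. CONCERT (Zhang et al., 2024) allows each variable to borrow from particular sources, and it needs more than fitted coefficients. Yin et al. (2026) use latent clusters of sources, whereas our groups consist of variables.

The theory of Chen et al. (2026) is frequentist and assumes a fixed gap for incompatible coefficients. We draw the coefficients from their prior, extended to several weight vectors. Our lower bounds therefore apply to an extension of TRACE even when its prior is correctly specified.

### 2.2 Mixtures of regressions and planted structures

With variables treated as observations, our model is a mixture of linear regressions with outliers. Shen and Sanghavi (2019) study corrupted mixtures whose components have enough observations to be estimated individually. Here the number of components can be proportional to the number of observations. Jiang and Guntuboyina (2021, Theorem 3) allow arbitrarily many components. Their squared Hellinger bound is at least of order $\delta^{-(K-1)}/s$ in our notation, so it is uninformative in the TRACE range $s\delta\to0$.

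Our algorithm is a version of the Hough transform (see Goldenshluger and Zeevi, 2004). Accepting an alignment when few are expected by chance is the principle of Desolneux et al. (2000).

The problem also resembles planted matching. Ding et al. (2023) establish the threshold for bipartite graphs, and Adomaityte et al. (2022) study hypergraphs by methods of statistical physics. Those models have conditionally independent edge weights, while our candidate groups share observations. Passing from an information bound to an estimation bound by varying the noise level is an idea used by Reeves et al. (2019) and Niles-Weed and Zadik (2020). We use it in Section B.2. We are not aware of earlier matching bounds for the group-size boundary studied here.

## 3 Methodology

### 3.1 Model and priors

The active set is known and is indexed by $1,\dots,s$. Its design satisfies $X^\top X=nI_s$, and the Gaussian noise variance $\sigma^2$ is known. Thus $Y=X^\top y/n\sim N(\beta,\sigma^2I_s/n)$ is sufficient. The vector $b_j\in\mathbb R^K$ contains the observed source estimates for variable $j$. Write $\Delta_K$ for the probability simplex and $d=K-1$.

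A *profile* consists of integers $m\ge0$ and $r_1,\dots,r_G\ge1$ with $m+\sum_gr_g=s$. Labels $g(j)\in\{0,\dots,G\}$ are assigned uniformly at random, subject to label $0$ occurring $m$ times and label $g$ occurring $r_g$ times. The transfer indicator is $c_j=1\{g(j)\ne0\}$. The weights $\alpha_1,\dots,\alpha_G$ are independent and uniform on $\Delta_K$. Labels, weights and source estimates are mutually independent. Given all three, the coefficients are independent with

$$
\beta_j\sim N(b_j^\top\alpha_{g(j)},v)\quad\text{if }c_j=1,\qquad
\beta_j\sim N(0,v_0)\quad\text{if }c_j=0.
$$

The variances $v\ge0$ and $v_0>0$ are known, and $v_0$ is fixed. Put

$$
\delta^2=v+\sigma^2/n,\qquad n_e=\delta^{-2},\qquad L=\log(1/\delta).
$$

We call $n_e$ the effective sample size. TRACE uses $v=\sigma^2\log p/n_s$, where $n_s\asymp n$ is the average source sample size. Its condition $s^2\log p=o(n_s)$ is then exactly $n_e\gg s^2$.

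For small $\delta$, the model can be written as

$$
Y_j=\mu_j+\delta Z_j,
$$

with independent standard normal $Z_j$. Here $\mu_j=b_j^\top\alpha_{g(j)}$ if $c_j=1$, and $\mu_j\sim N(0,v_0-v)$ otherwise.

### 3.2 Risk criteria

Every estimator of $\beta$ has the form $\hat\beta=Y-\sigma^2(Y-\hat\mu)/(n\delta^2)$ for some $\hat\mu$. Gaussian conditioning gives

$$
\frac1s\mathbb E\|\hat\beta-\beta\|^2=\frac{\sigma^2}{n}\Big(1-\frac{\sigma^2}{n\delta^2}\,\mathcal G\Big),
\qquad
\mathcal G=1-\frac{\mathbb E\|\hat\mu-\mu\|^2}{s\delta^2}.
$$

We call $\mathcal G$ the *gain*. Target-only least squares has gain zero. Groupwise least squares with known labels has gain $s^{-1}\sum_g(r_g-d)_+$. For transfer decisions and source weights, define

$$
\mathcal D=\frac1s\sum_j\mathbb P(\hat c_j\ne c_j),\qquad
\mathcal W=\frac1s\,\mathbb E\sum_{j:c_j=1}\|\hat\alpha_j-\alpha_{g(j)}\|^2 .
$$

Two benchmarks describe what one variable reveals on its own. Let $h_0$ be the $N(0,v_0)$ density. Let $p_b$ be the density of $b^\top\alpha$ given $b$, for uniform $\alpha$. Set

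$$
\mathcal E(x,y)=\mathbb E_b\int\min\{xh_0(z),\,yp_b(z)\}\,dz,\qquad
V_0=\mathbb E\|\alpha-\mathbb E(\alpha\mid b,b^\top\alpha)\|^2 .
$$

Then $\mathcal E(x,y)>0$ for $x,y>0$, and $V_0>0$ for $K\ge3$.

### 3.3 Estimation algorithm

Define the nonincreasing function

$$
\Theta(r)=\frac sr\,\delta^{(r-d)/(r-1)}\quad(r\ge K),\qquad \Theta(r)=\infty\quad(r<K).
$$

Informally, $\Theta(r)^{r-1}$ counts the sets of $r$ variables that contain a given variable and fit one weight vector by chance.

Fix a $\delta$-net of $\Delta_K$ with $O(\delta^{-d})$ points, and tuning constants $t,T\ge1$. A set $S\ni j$ is *tight at $j$* if some net point $\alpha$ satisfies

$$
|Y_j-b_j^\top\alpha|\le t\delta,\qquad \sum_{i\in S}(Y_i-b_i^\top\alpha)^2\le t^2|S|\delta^2 .
$$

Let $\tilde\alpha(S)$ be the least-squares fit on $S$ subject to $\mathbf 1^\top\alpha=1$.

**Algorithm 1.** For each variable $j$:

1. Find a largest set $\hat S_j$ that is tight at $j$, taking it to be empty if there is none. Accept $j$ if $\Theta(|\hat S_j|)\le1/T$.
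2. If $j$ is accepted, let $\hat\mu_j$ be $b_j^\top\tilde\alpha(\hat S_j)$ clipped to $[Y_j-t\delta,Y_j+t\delta]$. Let $\hat\alpha_j$ be the projection of $\tilde\alpha(\hat S_j)$ onto $\Delta_K$.
3. Otherwise, let $\hat\mu_j=Y_j$. Let $\hat\alpha_j$ be the centroid of the slice $\{\alpha\in\Delta_K:b_j^\top\alpha=Y_j\}$, or any point of $\Delta_K$ if the slice is empty.

The algorithm does not use the profile. Step 1 amounts to sorting residuals at each net point, so for fixed $K$ the running time is polynomial in $s$ and $1/\delta$.

## 4 Theoretical Properties

**Assumption A.** The number of sources $K\ge3$ is fixed. The vectors $b_j$ are independent draws from a fixed distribution with a bounded density on $\mathbb R^K$, and $\|b_j\|\le M_B$.

This assumption makes the sources differ in every direction. Constants below may depend on $K$, $v_0$ and the law of $b_j$. They do not depend on $s$, $\delta$ or the profile. For $x>0$, write

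$$
A(x)=\frac1s\sum_{g:\Theta(r_g)\le x}(r_g-d),\qquad
F(x)=\frac1s\sum_{g:\Theta(r_g)>x}r_g .
$$

Thus $A(x)$ is the known-label gain from groups with index at most $x$, and $F(x)$ is the fraction of variables in the other groups.

### 4.1 The group-size boundary

**Theorem 1.** *Under Assumption A, fix $\varepsilon>0$ and let $T$ be sufficiently large. Suppose that $\delta\le1/T$ and $s\ge TL$. For every profile and every procedure, including procedures that know the profile,*

$$
\mathcal G\le A(T)+\varepsilon,\qquad
\mathcal D\ge\mathcal E\big(m/s,F(T)\big)-\varepsilon .
$$

*If also $m\ge\varepsilon s$, then $\mathcal W\ge V_0F(T)-\varepsilon$.*

The bound on the gain includes the case $m=0$, in which every variable is transferable. The next result gives the reverse inequalities, with $1/T$ in place of $T$.

**Theorem 2.** *Under Assumption A, fix $\varepsilon>0$. There is a $t$ such that, for all sufficiently large $T$, all $\delta\le1/T$ and every profile, Algorithm 1 satisfies*

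$$
\mathcal G\ge A(1/T)-\varepsilon,\qquad \mathcal W\le V_0F(1/T)+\varepsilon .
$$

*Declaring exactly the accepted variables transferable gives $\mathcal D\le F(1/T)+\varepsilon$. If the profile is known, also declaring $j$ transferable when $F(1/T)p_{b_j}(Y_j)>(m/s)h_0(Y_j)$ gives*

$$
\mathcal D\le\mathcal E\big(m/s,F(1/T)\big)+\varepsilon .
$$

The two sets of bounds differ only through groups whose index lies between two constants. For equal groups they give the following sample-size threshold.

**Corollary 1.** *Under Assumption A, let $\delta\to0$ and $s/L\to\infty$. Suppose all $G$ groups have size $r\ge K$, which may vary, and $Gr/s\to\rho\in(0,1]$. Put*

$$
n_*=G^{2(r-1)/(r-K+1)} .
$$

1. *If $n_e/n_*\to\infty$, the optimal gain is $\rho(1-d/r)+o(1)$, and the optimal values of $\mathcal D$ and $\mathcal W$ tend to zero.*
2. *If $n_e/n_*\to0$, the optimal gain tends to zero and the optimal $\mathcal D$ tends to $\mathcal E(1-\rho,\rho)$. If also $\rho<1$, the optimal $\mathcal W$ tends to $\rho V_0$.*

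When $n_e=s^\kappa$ with $\kappa>2$, the critical group size is therefore

$$
r_*=1+\frac{(K-2)\kappa}{\kappa-2}.
$$

It grows linearly in the number of sources and diverges as $\kappa$ approaches the TRACE exponent 2. The example in the introduction has $r_*=12$.

### 4.2 Exact recovery

Theorems 3 and 4 of Chen et al. (2026) recover the whole transfer set. With latent groups of fixed size, this takes polynomially more data than getting almost all decisions right.

**Theorem 3.** *Under Assumption A, suppose all groups have the same fixed size $r\ge K$, that $m\asymp G\asymp s\to\infty$, and that $n_e=s^{\kappa+o(1)}$ with $\kappa>0$. Put*

$$
\kappa_{\rm ex}=\max\Big\{4,\ \frac{2r}{r-K+1}\Big\}.
$$

*If $\kappa>\kappa_{\rm ex}$, the transfer set and its partition into groups can be recovered with probability tending to one. If $\kappa<\kappa_{\rm ex}$, every procedure recovers the transfer set with probability tending to zero.*

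Some of these conclusions extend beyond orthogonal designs.

**Corollary 2.** *Theorem 3, and the statements about $\mathcal D$ and $\mathcal W$ in Corollary 1, remain true for deterministic designs such that the eigenvalues of $X^\top X/n$ on the active set are bounded away from zero and infinity.*

## 5 Conclusion

In this model, the common weight vector of TRACE can be replaced by $G$ latent weight vectors, each serving $r$ variables, when $n_e\gg G^{2(r-1)/(r-K+1)}$. When $n_e$ is of smaller order, no regularization or algorithm gives a first-order gain in estimation.

These are average-risk results for a fixed number of sources. The lower bounds also apply when the support must be estimated, but the upper bounds assume that it is known. We have not determined the limiting risk when $\Theta(r)$ tends to a positive constant, and Theorem 3 identifies only the exponent of its threshold.

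## Supplementary Material

### A. Preliminary bounds

The letter $C$ denotes constants that may change from line to line. The bounds in this section and in Lemma 1 are uniform when the variance of an incompatible $\mu_j$ ranges over $[v_0/2,v_0]$.

Write $O_j=(b_j,Y_j)$. Densities of $O_j$ are taken with respect to the law of $b_j$ times Lebesgue measure. Let $h$ be the density of an incompatible observation, and let $\phi_\delta$ be the $N(0,\delta^2)$ density. For a function $\chi$ with $|\chi(z,\alpha)|\le1+|z|$, put

$$
k^\chi_\alpha(b,y)=\chi\Big(\frac{y-b^\top\alpha}{\delta},\alpha\Big)\phi_\delta(y-b^\top\alpha),\qquad
\bar k^\chi=\mathbb E_\alpha k^\chi_\alpha .
$$

We omit the superscript when $\chi=1$. Let $\langle f,f'\rangle=\int ff'/h$, and let $\|\cdot\|_1$ be the total mass norm of a signed measure. By Cauchy–Schwarz, $\|f\|_1^2\le\langle f,f\rangle$.

Assumption A implies that $b^\top w$ has density at most $C/\|w\|$ for every $w\ne0$. Put $u=(\delta+\|\alpha-\alpha'\|)^{-1}$. Integrating in polar coordinates over uniform $\alpha'$ gives, uniformly in $\alpha$ and $i$,

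$$
\mathbb Eu\le C,\qquad \mathbb Eu^i\le CL\ \ (1\le i\le d),\qquad \mathbb Eu^i\le C\delta^{d-i}\ \ (i\ge d+1).\tag{1}
$$

The first bound uses $d\ge2$.

We have $|k^\chi_\alpha|\le C\phi_{2\delta}(y-b^\top\alpha)$ and

$$
\phi_{2\delta}(y-a)\phi_{2\delta}(y-a')=\phi_{\sqrt8\delta}(a-a')\,\phi_{\sqrt2\delta}\big(y-\tfrac{a+a'}2\big).
$$

For small $\delta$ and $|a|,|a'|\le M_B$, the last factor has bounded integral against $1/h$. Averaging over $b$, and then using (1) and $u\ge1/3$, gives

$$
|\langle k^\chi_\alpha,k^\chi_{\alpha'}\rangle|\le Cu,\qquad
|\langle k^\chi_\alpha-\bar k^\chi,k^\chi_{\alpha'}-\bar k^\chi\rangle|\le Cu,\qquad
\langle\bar k,\bar k\rangle\le C.\tag{2}
$$

Take $m$ independent draws from $h$, and replace a uniformly chosen one by a draw from a density $f$. The chi-square divergence from the original law is $(\langle f,f\rangle-1)/m$. Hence the law changes in $\|\cdot\|_1$ by at most

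$$
\{\langle f,f\rangle/m\}^{1/2}.\tag{3}
$$

Finally, continuity of translations in $L^1$ and dominated convergence over $b$ give, as $\delta\to0$,

$$
\|\bar k-p_b\|_1\to0,\qquad \|\bar k^{\chi}\|_1\to0\quad\text{for }\chi(z,\alpha)=z.\tag{4}
$$

In the model of Section 3.1 we also have $\|h-h_0\|_1\to0$.

### B. Proof of Theorem 1

#### B.1 Decoupling one variable from the others

In the next lemma, $s$ is only the number used to define $\Theta$. It need not equal the number of variables.

**Lemma 1.** *Fix $\eta>0$. Consider the model with $m\ge\eta s$ incompatible variables and groups of total size $s_1\in[1,s]$, all with $\Theta(r_g)>T$. Suppose that $\delta\le1/T$, $s\ge TL$, and $T$ is large in terms of $\eta$. Fix $j$, let $R_c$ be the law of $O_{-j}$ given $c_j=c$, and define*

$$
\Pi^\chi(\cdot)=\mathbb E\big[\chi(Z_j,\alpha_{g(j)})\,1\{(O_j,O_{-j})\in\cdot\}\mid c_j=1\big].
$$

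*Then*

$$
s_1\|\Pi^\chi-\bar k^\chi\otimes R_1\|_1\le C_\eta sT^{-1/4},\tag{5}
$$

$$
s_1\|R_1-R_0\|_1\le C_\eta sT^{-1/4}.\tag{6}
$$

*Proof.* Constants in this proof may depend on $\eta$. For $g=0,\dots,G$, let $Q_g$ be the law of $O_{-j}$ given all weights and $g(j)=g$. The left side of (5) is the norm of

$$
\sum_{g\ge1}r_g\,\mathbb E\big[(k^\chi_{\alpha_g}-\bar k^\chi)\otimes Q_g\big].\tag{7}
$$

Call a group *hidden* if $r_g\le d$ or $\delta^{(d-1)/(r_g-1)}\le T^{-1/2}$, and *crowded* otherwise. A crowded group satisfies

$$
s\delta/r_g=\Theta(r_g)\,\delta^{(d-1)/(r_g-1)}>T^{1/2}.\tag{8}
$$

*Hidden groups.* A group of size one contributes zero to (7). Fix a hidden group of size $r\ge2$. Condition on the positions and observations of all other groups, which are independent of its weight $\alpha$. The remaining $m+r-1$ observations in $O_{-j}$ have likelihood ratio

$$
\Lambda_\alpha=\mathbb E_S\prod_{i\in S}\frac{k_\alpha(O_i)}{h(O_i)}
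$$

relative to independent draws from $h$. Here $S$ is a uniform subset of size $r-1$.

Let $\alpha',S'$ be independent copies of $\alpha,S$. Put $\omega=\langle k_\alpha,k_{\alpha'}\rangle$ and $\omega^\circ=\langle k^\chi_\alpha-\bar k^\chi,k^\chi_{\alpha'}-\bar k^\chi\rangle$. Then

$$
\mathbb E_h\Lambda_\alpha\Lambda_{\alpha'}=\mathbb E_{S,S'}\,\omega^{|S\cap S'|}
=1+\sum_{i=1}^{r-1}(\omega-1)^i\,\mathbb E\binom{|S\cap S'|}{i},
$$

and the last expectation is at most $\binom{r-1}i(r/m)^i$.

By Cauchy–Schwarz, the squared norm of this group's expectation in (7) is at most $\mathbb E[\omega^\circ\,\mathbb E_h\Lambda_\alpha\Lambda_{\alpha'}]$. Since $\mathbb E\omega^\circ=0$, (1) and (2) bound this by

$$
\begin{aligned}
&C\sum_{i=1}^{r-1}\binom{r-1}i\Big(\frac{Cr}s\Big)^i\mathbb Eu^{i+1}\\
&\qquad\le CL\sum_{i=1}^{d-1}\Big(\frac{Cr^2}s\Big)^i
+C\,1\{r>d\}\,\delta^{d-1}\Big(1+\frac{Cr}{s\delta}\Big)^{r-1}.
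\end{aligned}\tag{9}
$$

If $r\le d$, then $Lr^2/s\le C/T$. If $r>d$, being hidden gives $r\le CL$, and $\Theta(r)>T$ gives $r/s\le\delta^{1/d}/T$. Thus again $Lr^2/s\le CL^2\delta^{1/d}/T\le C/T$. For $r>d$, the last term of (9) equals

$$
C\Big(\delta^{(d-1)/(r-1)}+\frac{C}{\Theta(r)}\Big)^{r-1}\le CT^{-1/2}.
$$

The hidden groups therefore contribute at most $CsT^{-1/4}$ to the norm of (7).

*Crowded groups.* Given the weights, $Q_0$ is obtained from $Q_g$ by replacing a uniformly chosen incompatible observation with a draw from $k_{\alpha_g}$. By (2), (3) and (8),

$$
\|Q_g-Q_0\|_1\le C(s\delta)^{-1/2}\le CT^{-1/4}.
$$

Since $\|k^\chi_{\alpha_g}-\bar k^\chi\|_1\le4$, replacing $Q_g$ by $Q_0$ for all crowded groups costs at most $CsT^{-1/4}$. By independence of the weights, (2) and (8), what remains has norm at most

$$
\mathbb E\Big\|\sum_{g\text{ crowded}}r_g(k^\chi_{\alpha_g}-\bar k^\chi)\Big\|_1
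\le\Big(\frac C\delta\sum_{g\text{ crowded}}r_g^2\Big)^{1/2}\le CsT^{-1/4}.
$$

This proves (5).

For (6), note that $R_0$ is the law of the model with all groups intact and $m-1\ge\eta s/2$ incompatible variables. In that model, replace a uniformly chosen compatible observation by an independent draw from $\bar k$. By (5) with $\chi=1$, the law changes by at most $CsT^{-1/4}/s_1$. The resulting law is $R_1$ with a uniformly chosen incompatible observation replaced by a draw from $\bar k$. By (2) and (3), it is within $C/\sqrt m\le CT^{-1/2}$ of $R_1$. ∎

#### B.2 The three risk bounds

Reveal the members of every group with $\Theta(r_g)\le T$. This can only help the procedure. The remaining $N=m+s_1$ variables, where $s_1=sF(T)$, form an independent copy of the model with the reduced profile. Terms involving $s_1$ are absent if $s_1=0$. Below, $o(1)$ refers to $T\to\infty$ with $\eta$ fixed, uniformly in the other quantities.

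*Transfer decisions.* If $m<\varepsilon s$, the claimed lower bound is negative. Otherwise apply Lemma 1 with $\eta=\varepsilon$. Given $c_j=0$, the remaining data have law $h\otimes R_0$. By (5) and (6), each remaining $j$ satisfies

$$
N\,\mathbb P(\hat c_j\ne c_j)\ge\int\min\{mh,s_1\bar k\}-CsT^{-1/4}.
$$

Average over these $j$, divide by $s$, and use (4).

*Weights.* By projection, we may assume that $\hat\alpha_j\in\Delta_K$. Expand $\|\hat\alpha_j-\alpha\|^2$, and apply (5) with $\chi$ equal to $1$, to each coordinate of $\alpha$, and to $\|\alpha\|^2$. Up to an error $CsT^{-1/4}$, the total risk is at least $s_1$ times the Bayes risk of estimating $\alpha$ from $O_j$ alone. That risk is at least $V_0$, because $O_j$ is a noisy version of $(b_j,b_j^\top\alpha)$.

*Gain from revealed groups.* Fix a group $S$ of size $r\ge K$. Let $\bar b_i$ be the projection of $b_i$ onto $\mathbf 1^\perp$, and let $\Gamma_S=\sum_{i\in S}\bar b_i\bar b_i^\top$, viewed as an operator on that space. The posterior of $(\alpha-\tilde\alpha(S))/\delta$ is $N(0,\Gamma_S^{-1})$ restricted to $(\Delta_K-\tilde\alpha(S))/\delta$.

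Almost surely, this set eventually contains every bounded subset of $\mathbf 1^\perp$ as $\delta\to0$. The posterior risk for $\mu_S/\delta$ therefore tends to $d$. By Fatou's lemma, the group contributes at most $r-d+o(1)$ to $s\mathcal G$. Use this bound for the finitely many sizes $r\le2d/\varepsilon$, and the trivial bound $r$ for larger sizes. The revealed groups then contribute at most $A(T)+\varepsilon/2$ to $\mathcal G$.

*Gain from the remaining variables.* Their largest possible contribution to $s\mathcal G$ is

$$
I(\delta)=\sum_j\mathbb E\zeta_j^2,\qquad \zeta_j=\mathbb E(Z_j\mid O_1,\dots,O_N).
$$

First suppose that $m\ge\eta s$ and $N\le3s$. For an incompatible variable, $\mathbb E[Z_j;Y_j\in dy]=-\delta h'(y)\,dy$. Taking $\chi(z,\alpha)=z$ in (5) and using (4) gives

$$
N\,\mathbb E|\zeta_j|\le C_\eta sT^{-1/4}+s_1\|\bar k^\chi\|_1+m\delta\|h'\|_1=o(s).
$$

Since $\mathbb E\zeta_j^2\le(\mathbb E|\zeta_j|)^{1/2}(\mathbb E|Z_j|^3)^{1/2}$, it follows that

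$$
I(\delta)=o(s).\tag{10}
$$

We now remove the condition on $m$. Hold the law of $\mu$ fixed, and let $H(\delta)$ be the differential entropy of $Y$ given the source estimates. The quantity $I(\delta)/\delta^2$ is the corresponding Fisher information. It is nonincreasing in $\delta$, and de Bruijn's identity states that $dH/d(\delta^2)=I(\delta)/(2\delta^2)$ (Stam, 1959; Guo et al., 2005). Consequently,

$$
\tfrac38I(\delta)\le H(\delta)-H(\delta/2)\le\tfrac32I(\delta/2).\tag{11}
$$

Insert $m_1=\lceil\eta s\rceil$ new incompatible variables at uniformly random positions. Let $H^+$ and $I^+$ refer to the enlarged model. Given the inserted positions, its entropy is $H(\delta)$ plus a Gaussian entropy that increases with $\delta$. Removing this conditioning adds between $0$ and $\log\binom{N+m_1}{m_1}$. Applying (11) to both models gives, for $\eta<1$ and $s\ge1/\eta$,

$$
\tfrac38I(\delta)\le\tfrac32I^+(\delta/2)+2\eta s\log(3e/\eta).
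$$

Halving $\delta$ reduces $\Theta$ by at most a factor of two. Thus (10), with $T/2$ in place of $T$, gives $I^+(\delta/2)=o(s)$. Choose $\eta$ small and then $T$ large, so that $I(\delta)\le\varepsilon s/2$. ∎

### C. Proof of Theorem 2

The first lemma controls how strongly other groups can produce chance matches on a given hyperplane. Its bound does not depend on their number or sizes.

**Lemma 2.** *Let $P$ be a hyperplane in the affine hull of $\Delta_K$, and let $w_g>0$ satisfy $\sum_gw_g\le1$. For independent uniform $\alpha_g$ and $R\ge1$,*

$$
\mathbb P\Big(\sup_{x\in P}\sum_g\frac{w_g}{\|x-\alpha_g\|}>R\Big)\le CR^{-1/2}.
$$

*Proof.* The distance $D_g$ from $\alpha_g$ to $P$ has density at most $C$. Put $\psi_x(w,a)=w/(w+\|x-a\|)$. Its envelope over $x\in P$, evaluated at $(w_g,\alpha_g)$, is $\Psi_g=w_g/(w_g+D_g)$. We have

$$
\mathbb E\psi_x(w_g,\alpha_g)\le Cw_g,\qquad \mathbb E\Psi_g^2\le Cw_g,
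$$

where the first bound uses $d\ge2$.

For $0<z<1$, the inequality $z<\psi_x(w,a)$ is equivalent to

$$
\|x\|^2-2x^\top a+\|a\|^2-w^2(1/z-1)^2<0.
$$

These are negativity sets of functions in a space of dimension $K+2$. The functions $\psi_x$ therefore form a VC-subgraph class. Its $L^2$ covering numbers at $\epsilon$ times the envelope norm are at most $(C/\epsilon)^C$, uniformly over probability measures (van der Vaart and Wellner, 1996, Theorem 2.6.7). Symmetrization and Dudley's entropy bound give

$$
\mathbb E\sup_{x\in P}\sum_g\psi_x(w_g,\alpha_g)\le C+C\,\mathbb E\Big(\sum_g\Psi_g^2\Big)^{1/2}\le C.
$$

With probability at least $1-CR^{-1/2}$, every $D_g$ is at least $w_gR^{-1/2}$. On that event, $w_g/\|x-\alpha_g\|\le2R^{1/2}\psi_x(w_g,\alpha_g)$ for all $x\in P$. Markov's inequality completes the proof. ∎

For the rest of this section, condition on the labels. Let $S_j$ be the group containing $j$, with $S_j=\{j\}$ if $c_j=0$.

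**Lemma 3.** *Fix $t\ge1$ and $\gamma\in(0,1)$. Consider the event that some set $S$ is tight at $j$ and satisfies*

$$
|S|\ge|S_j|,\qquad \Theta(|S|)\le1/T,\qquad |S\setminus S_j|\ge\gamma|S|.
$$

*Its probability tends to zero as $T\to\infty$, uniformly in $\delta\le1/T$, the profile and the labels.*

*Proof.* Let $P=\{x:\mathbf 1^\top x=1,\ b_j^\top x=Y_j\}$, which has dimension $d-1$. By Assumption A and Lemma 2, with probability at least $1-CR^{-1/2}$,

$$
\|\bar b_j\|\ge1/R,\qquad \sup_{x\in P}\sum_{g\ge1,\ g\ne g(j)}\frac{r_g}{\|x-\alpha_g\|}\le Rs.\tag{12}
$$

Condition on $O_j$ and all weights, and assume (12). The other observations are then independent.

Let $\mathcal N$ be a maximal $\delta$-separated subset of the projection of $\Delta_K$ onto $P$. Then $|\mathcal N|\le C\delta^{-(d-1)}$. A point witnessing tightness lies within $Rt\delta$ of $P$, and hence within $(Rt+1)\delta$ of some $x\in\mathcal N$. Put $t_1=t+M_B(Rt+1)$ and

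$$
W_i(x)=\exp\{-(Y_i-b_i^\top x)^2/(t_1\delta)^2\}.
$$

A tight set $S$ of size $l$ has $\prod_{i\in S\setminus\{j\}}W_i(x)\ge e^{-l}$ for some $x\in\mathcal N$.

The density of $Y_i-b_i^\top x$ is at most $C/(\delta+\|x-\alpha_{g(i)}\|)$ if $c_i=1$, and at most $C$ otherwise. For $l\ge|S_j|$, this gives

$$
\sum_{i\notin S_j}\mathbb EW_i(x)\le Ct_1Rs\delta,\qquad
\sum_{i\in S_j\setminus\{j\}}\mathbb EW_i(x)\le Ct_1l\,a(x),
$$

where $a(x)=\delta/(\delta+\|x-\alpha_{g(j)}\|)$. If $c_j=0$, any fixed point may be used in place of $\alpha_{g(j)}$.

A ball of radius $D\ge\delta$ contains at most $C(D/\delta)^{d-1}$ points of $\mathcal N$. Summing over dyadic shells gives $\sum_{x\in\mathcal N}a(x)^d\le C$. For $q+q'=l-1\ge d$, Hölder's inequality then yields

$$
\sum_{x\in\mathcal N}a(x)^{q'}\le\Big(\sum_{x\in\mathcal N}a(x)^{l-1}\Big)^{q'/(l-1)}|\mathcal N|^{q/(l-1)}\le C\delta^{-(d-1)q/(l-1)}.
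$$

By Markov's inequality, the probability that a tight set of size $l$ has exactly $q$ members outside $S_j$ is at most

$$
e^l\sum_{x\in\mathcal N}\frac{(Ct_1Rs\delta)^q}{q!}\,\frac{(Ct_1l\,a(x))^{q'}}{q'!}\le(Ct_1R)^l\,\Theta(l)^q .
$$

Here we used $l^i/i!\le e^l$ for $i=q$ and $i=q'$. The probability in the lemma is therefore at most

$$
CR^{-1/2}+\sum_{l\ge1}l\,(Ct_1RT^{-\gamma})^l.
$$

Let $T\to\infty$ and then $R\to\infty$. ∎

*Proof of Theorem 2.* We choose $t\ge2M_B$ large, then $\lambda>0$ small, then $\gamma<\min\{1/(2K),\lambda/(4M_B^2)\}$ small, and finally $T$ large. The loss $\ell_j=(\hat\mu_j-\mu_j)^2/\delta^2$ is at most $(|Z_j|+t)^2$. For fixed $t$, events of small probability therefore contribute little to its mean.

If $c_j=0$, acceptance implies the event of Lemma 3. Thus $j$ is accepted with probability $o(1)$, and $\mathbb E\ell_j\le1+o(1)$.

Now let $c_j=1$ and $r=|S_j|$. Define

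$$
\Omega_j=\Big\{|Z_j|\le t/2,\ \sum_{i\in S_j}Z_i^2\le t^2r/4\Big\}.
$$

Fourth moments give $\mathbb P(\Omega_j^c)\le Ct^{-4}$ and $\mathbb E(\ell_j;\Omega_j^c)\le Ct^{-2}$. On $\Omega_j$, the net point nearest to $\alpha_{g(j)}$ shows that $S_j$ is tight at $j$. Hence $|\hat S_j|\ge r$, and $j$ is accepted whenever $\Theta(r)\le1/T$.

Discard $\Omega_j^c$ and the event of Lemma 3. If $r\ge K$, also discard the event $\lambda_{\min}(\Gamma_{S_j})<\lambda r$. Its probability tends to zero with $\lambda$, uniformly in $r$, by almost sure nonsingularity and the law of large numbers.

If $j$ is accepted on the remaining event, then

$$
|\hat S_j|\le2r,\qquad |S_j\setminus\hat S_j|\le|\hat S_j\setminus S_j|\le2\gamma r.
$$

When $\Theta(r)>1/T$, acceptance also forces $|\hat S_j|>r$, so that $r\ge1/(2\gamma)$. Thus $r\ge K$ in either case.

Put $J=S_j\cap\hat S_j$. Then $\lambda_{\min}(\Gamma_J)\ge\lambda r/2$. Let $e_i$ and $\hat e_i$ be the least-squares residuals on $S_j$ and $\hat S_j$. Both residual sums of squares are at most $2t^2r\delta^2$. The normal equations give

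$$
\Gamma_J\{\tilde\alpha(\hat S_j)-\tilde\alpha(S_j)\}=\sum_{i\in\hat S_j\setminus J}\bar b_i\hat e_i-\sum_{i\in S_j\setminus J}\bar b_ie_i .
$$

By Cauchy–Schwarz,

$$
\|\tilde\alpha(\hat S_j)-\tilde\alpha(S_j)\|\le Ct\sqrt\gamma\,\delta/\lambda.\tag{13}
$$

Exchangeability of the leverages gives $\mathbb E\{b_j^\top\tilde\alpha(S_j)-\mu_j\}^2=\delta^2d/r$. Clipping cannot increase the error on $\Omega_j$. Acceptance on the remaining event therefore contributes at most $(\sqrt{d/r}+Ct\sqrt\gamma/\lambda)^2$ to $\mathbb E\ell_j$.

If $\Theta(r)\le1/T$, this gives $\mathbb E\ell_j\le d/r+\varepsilon$. Otherwise, rejection contributes at most one, and acceptance requires $d/r\le2d\gamma$. In that case $\mathbb E\ell_j\le1+\varepsilon$. Summing over $j$ proves the bound on $\mathcal G$.

On the same event, acceptance implies $\|\tilde\alpha(S_j)-\alpha_{g(j)}\|\le t\delta/\sqrt\lambda$. By (13), the weight error is then $O(\delta)$. The centroid in Step 3 is $\mathbb E(\alpha\mid b,\,b^\top\alpha=y)$ evaluated at $O_j$. It is continuous in $y$ in the interior of the range of $b^\top\alpha$, so its risk tends to $V_0$ by dominated convergence. This proves the bound on $\mathcal W$.

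Finally, incompatible variables are rarely accepted, and members of groups with $\Theta(r_g)\le1/T$ are rarely rejected. This gives the first bound on $\mathcal D$. For the second rule, all other errors are errors of the added one-variable test. By (4), they contribute at most $\mathcal E(m/s,F(1/T))+o(1)$. ∎

### D. Proofs of Theorem 3 and the corollaries

*Sufficiency in Theorem 3.* Call a set of $r$ variables *concurrent* if some $\alpha\in\Delta_K$ makes all its residuals at most $L\delta$ in absolute value. Since $\log s=O(L)$, all true groups are concurrent with probability tending to one. We show that no other set is.

Treat each group and each incompatible variable as a block. Any other set of size $r$ meets $l\ge2$ blocks, in $q_1,\dots,q_l$ members. There are $O(s^l)$ sets with this pattern.

If such a set is concurrent, all its residuals are at most $CL\delta$ at some point $x$ of the $\delta$-net. Given the weights, a compatible variable $i$ has such a residual with probability at most $CL\delta/(\delta+\|x-\alpha_{g(i)}\|)$. For an incompatible variable the probability is at most $CL\delta$. By (1), the expected number of concurrent sets with this pattern is at most

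$$
CL^Cs^l\,\delta^{\sum_i\min(q_i,d)-d}.
$$

If some $q_i\ge d$, this is at most $CL^Cs^l\delta^{l-1}$, which tends to zero when $\kappa>4$. Otherwise it is at most $CL^Cs^r\delta^{r-d}$, which tends to zero when $\kappa>2r/(r-d)$.

*Necessity when $\kappa<2r/(r-d)$.* Reveal all groups but one. Its member set $S$ is uniform among $\binom{m+r}r$ possibilities. Let $\Lambda_S$ be the likelihood ratio given $S$, relative to independent draws from $h$. By (1) and (2),

$$
\mathbb E_h\Lambda_S^2=\mathbb E\langle k_\alpha,k_{\alpha'}\rangle^r\le C\delta^{d-r}.
$$

For any estimator $\hat S$, Cauchy–Schwarz gives

$$
\mathbb P(\hat S=S)=\mathbb E_S\mathbb E_h[\Lambda_S1\{\hat S=S\}]\le C(s^{-r}\delta^{d-r})^{1/2}\to0.
$$

*Necessity when $\kappa<4$.* Reveal all weights, and the labels of $r-1$ uniformly chosen members of each group. The missing members define a uniform injection $\iota$ from the groups into the $m+G$ unrevealed variables. Its posterior is proportional to $\prod_gk_{\alpha_g}(O_{\iota(g)})/h(O_{\iota(g)})$.

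A *switch* for $\iota$ is a pair $(g,i)$ such that $i$ is outside the image of $\iota$ and

$$
|Y_i-b_i^\top\alpha_g|\le\delta,\qquad |Y_{\iota(g)}|\le M_B+1.
$$

Replacing $\iota(g)$ by $i$ multiplies the posterior probability by at least a constant $c>0$.

For the true injection, the second condition holds for all $g$ with probability tending to one. The number of pairs satisfying the first has mean of order $s^2\delta\to\infty$. Two distinct pairs sharing an index both satisfy it with probability at most $C\delta^2$, by (1). Disjoint pairs are independent. The variance is therefore $O(s^2\delta+s^3\delta^2)$, and the number of switches tends to infinity in probability.

Fix the data and a proposed image $\hat C$. An injection with image $\hat C$, and a switch applied to it, can both be reconstructed from the switched injection and $\hat C$. Hence the injections with image $\hat C$ and at least $B$ switches have total posterior probability at most $1/(cB)$. Every procedure thus succeeds with probability at most $1/(cB)+o(1)$. Let $B\to\infty$. ∎

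*Proof of Corollary 1.* We have

$$
\Theta(r)=\frac{s}{Gr}\Big(\frac{n_*}{n_e}\Big)^{(r-d)/(2(r-1))},
$$

and the exponent lies in $[1/(2d),1/2]$. Thus $\Theta(r)\to0$ in the first case and $\Theta(r)\to\infty$ in the second. Apply Theorems 1 and 2 and let $\varepsilon\to0$. ∎

*Proof of Corollary 2.* The least-squares estimate is sufficient. It equals $\mu$ plus Gaussian noise with covariance $vI+\sigma^2(X^\top X)^{-1}$. This covariance lies between $\delta_-^2I$ and $\delta_+^2I$ for some $\delta_\pm\asymp\delta$.

Adding independent Gaussian noise converts the orthogonal experiment at level $\delta_-$ into this experiment, and this experiment into the orthogonal one at level $\delta_+$. The hypotheses and limits in question are the same at both levels. ∎

## References

Adomaityte, U., Toshniwal, A., Sicuro, G., and Zdeborová, L. (2022). Planted matching problems on random hypergraphs. arXiv:2209.03423.

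Chen, P., Yang, Y., Klinger, L., and You, C. (2026). TRACE: Adaptive credibility reweighting for robust Bayesian model selection with source summary statistics. arXiv:2611.12352.

Desolneux, A., Moisan, L., and Morel, J.-M. (2000). Meaningful alignments. *International Journal of Computer Vision*, 40, 7–23.

Ding, J., Wu, Y., Xu, J., and Yang, D. (2023). The planted matching problem: Sharp threshold and infinite-order phase transition. *Probability Theory and Related Fields*, 187, 1–71.

Goldenshluger, A., and Zeevi, A. (2004). The Hough transform estimator. *Annals of Statistics*, 32, 1908–1932.

Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 1261–1282.

Jiang, H., and Guntuboyina, A. (2021). A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816.

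Lai, D., Madrid Padilla, O. H., and Gu, T. (2024). Bayesian transfer learning for enhanced estimation and inference. arXiv:2412.02986.

Niles-Weed, J., and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. *Advances in Neural Information Processing Systems*, 33.

Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

Shen, Y., and Sanghavi, S. (2019). Iterative least trimmed squares for mixed linear regression. arXiv:1902.03653.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2, 101–112.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yin, X., Jin, J., Sacco, S. J., Aseltine, R. H., and Chen, K. (2026). Harnessing source heterogeneity for cluster-structured transfer learning. arXiv:2606.05258.

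Zhang, R., Zhang, Y., Qu, A., Zhu, Z., and Shen, J. (2024). Covariate-elaborated robust partial information transfer with conditional spike-and-slab prior. arXiv:2404.03764.
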